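\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,parskip,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\El}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\RegOL}{\mathrm{Reg}_{\mathrm{OL}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Regret Bound for\\ Online Learning with Unknown Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the regret bound of Sridharan and Yoo for an online learner that must never violate a
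constraint it does not know. We give a self-contained proof of about one page, whose combinatorial
part is a single pigeonhole step. The proof also repairs the passage from realized to expected
confidence widths in the original argument. Our bound holds for every failure probability $\delta$.
It implies the original bound, constants included, when the error bound of the regression oracle is
at least $\frac12\log(1/\delta)$. Under standard Gaussian or logistic feedback the original bound
follows with no such condition. For general feedback we show that a condition of this order is
necessary.
\end{abstract}

\section{Introduction}
In safe online learning, the learner competes with the best safe action while seeing only noisy
values of the function that defines safety. Sridharan and Yoo \cite{SY} reduce this problem to online
learning and online regression. Their main theorem (Theorem 4.3; all our references are to the arXiv
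version of March 2024) states that with probability $1-3\delta$ their algorithm is safe and
\begin{equation}\label{eq:SY}
\Regret_T\le\inf_{\kappa>0}\Big\{\sum_{t=1}^TV_t(\kappa)
+\kappa\inf_{\alpha>0}\Big\{\alpha T+\frac{20\beta\,\El(\alpha)}{\alpha}\Big\}\Big\}
+\RegOL(T,\delta)+\sqrt{2T\log(1/\delta)}.
\end{equation}
Here $\beta$ and $\RegOL$ are the guarantees of the two oracles, $\El$ is the eluder dimension, and
$V_t(\kappa)$ weighs the loss of playing safely against the information gained.

Nearly all the work lies in bounding the sum of the widths of the confidence sets. The original proof
bounds from above the number of disjoint subsequences on which a round of large width can depend. It
bounds the same number from below by a construction with a termination argument, compares the two
bounds, and sums the result over dyadic scales. We instead fix a number of lists in advance, large
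enough that every round of large width fits into one of them. Each list is then an eluder sequence,
and the count is immediate.

\paragraph{Key Contributions}
\begin{itemize}
\item We prove the regret bound (Theorem \ref{thm:main}) with one pigeonhole step, one integral and
one exponential moment. The whole proof is Appendix \ref{app:upper}, and its only outside ingredient
is the Azuma--Hoeffding inequality.
\item The proof gives \eqref{eq:SY} with $8\beta+2\log(2e/\delta)$ in place of $20\beta$. In the
nontrivial range $\delta<1/3$, this is at most $20\beta$ once $\beta\ge\frac12\log(1/\delta)$.
\item The logarithmic term cannot be removed: without a condition on $\beta$ or on the feedback,
\eqref{eq:SY} is false (Proposition \ref{prop:lower}). For standard Gaussian and logistic feedback,
it holds as printed for every regression oracle (Proposition \ref{prop:noise}).
\end{itemize}

\section{Related Works}
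\textbf{Safe Online Learning}\\
For unknown linear constraints, Chaudhary and Kalathil \cite{CK} obtain regret $\tilde O(T^{2/3})$,
and Hutchinson, Chen and Alizadeh \cite{HCA} obtain $\tilde O(\sqrt T)$. The general model, the
algorithm, the quantity $V_t$ and the reduction of regret to a sum of widths are all due to \cite{SY}.

\textbf{Counting Rounds of Large Width}\\
The eluder dimension, the bound on the number of rounds of large width, and the device of growing
disjoint independent sequences are due to Russo and Van Roy \cite[Proposition 3]{RVR}. Their proof by
two opposing claims is the one in \cite{SY}, and it remains in use \cite{LCSJ,BARJS,BAC}. Greedy
partitions into independent sequences also appear in \cite{WSY,Arora}. Our count is a rearrangement
of their argument, and may be folklore. They choose the number of sequences from the number of
rounds, show that the construction must get stuck, and analyze the round at which it does. We choose
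it from the error budget, so the construction never gets stuck.

\textbf{From Counts to Sums of Widths}\\
Integrating the count over the threshold is a known substitute for sorting or dyadic summation
\cite{LCSJ}. The multiplicative comparison between an adapted sum and its conditional means is also
standard (see, for example, \cite{FKQR}). The closest complete argument we know is that of Tran et
al.\ \cite[Appendix E.4]{Tran} for constrained MDPs. They adapt the count of \cite{RVR}, integrate it,
and pass to conditional expectations. Relative to that route, we shorten the count, and we apply
concentration only to the part of the width above $\alpha$. The latter preserves the term $\alpha T$
of \eqref{eq:SY} exactly.

\section{Setup and Preliminary}
We work in the model of \cite{SY}. In round $t=1,\dots,T$ the learner sees a context
$x_t\in\mathcal X$ and draws an action $a_t\in\A$ from a distribution $p_t$. It then sees an outcome
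$y_t\in\mathcal Y$, suffers the loss $\ell(a_t,x_t,y_t)\in[0,1]$, and receives a signal
$z_t\sim p_{\mathrm{signal}}(f^\star(a_t,x_t))$. The unknown constraint $f^\star$ lies in a known class
$\F$ of functions $\A\times\mathcal X\to[-1,1]$. An action $a$ is \emph{safe} in round $t$ if
$f^\star(a,x_t)\le0$. The learner is given a nonempty set $\A_0$ of actions that are safe in every
context. Its regret is
\[
\Regret_T=\sum_{t=1}^T\ell(a_t,x_t,y_t)-\inf_{a\text{ safe in all rounds}}\ \sum_{t=1}^T\ell(a,x_t,y_t).
\]
The adversary may adapt to the past and to $p_t$. As in the martingale step of \cite{SY}, the outcome
$y_t$ does not depend on the fresh draw $a_t$. All quantities are assumed measurable.

\subsection{Additional Notation}
Write $u_t=(a_t,x_t)$ and $v_+=\max\{v,0\}$, and let $\Omega(S)$ be the set of distributions on $S$.
The symbol $\E_t$ denotes expectation given the earlier rounds and $x_t,p_t,y_t$. Let $\F_0$ consist
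of the $f\in\F$ that are nonpositive on $\A_0\times\mathcal X$, so that $f^\star\in\F_0$. Fix
$r\in(0,1]$ such that $\|f-f'\|_\infty\le2r$ for all $f,f'\in\F_0$. One can always take $r=1$.

\subsection{Online Regression and Online Learning Oracles}
\begin{assumption}[Online Regression Oracle]\label{as:or}
For every $f^\star\in\F_0$ and every adaptively chosen sequence $(u_t)$, with probability at least
$1-\delta$ the oracle's predictions satisfy
\[
\sum_{t=1}^T(\hat z_t-f^\star(u_t))^2\le\beta:=\mathrm{Reg}_{\mathrm{OR}}(T,\delta,\F_0).
\]
\end{assumption}

\begin{assumption}[Online Learning Oracle]\label{as:ol}
Given adaptively chosen sets $\A_t\subseteq\A$, the oracle returns $\tilde p_t\in\Omega(\A_t)$ such
that, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\E_{a\sim\tilde p_t}\ell(a,x_t,y_t)-\inf_{a\in\bigcap_t\A_t}\sum_{t=1}^T\ell(a,x_t,y_t)
\le\RegOL(T,\delta).
\]
\end{assumption}

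\subsection{Eluder Dimension}
\begin{definition}
A point $u\in\A\times\mathcal X$ is \emph{$\epsilon$-independent} of $v_1,\dots,v_n$ if some difference
$g=f-f'$ of members of $\F_0$ has $g(u)>\epsilon$ and $\sum_ig(v_i)^2\le\epsilon^2$. The eluder
dimension $\El(\alpha)=\El(\F_0,\alpha)$ is the greatest length of a sequence in which, for one common
$\epsilon>\alpha$, every point is $\epsilon$-independent of those before it.
\end{definition}
Sequences of length one show that if $\El(\alpha)=0$, then $f-f'\le\alpha$ everywhere for all
$f,f'\in\F_0$.

\section{Main Results}\label{sec:main}
We first recall the algorithm and state its guarantee. We then show that the difference from
\eqref{eq:SY} is unavoidable.

\subsection{Algorithm and Upper Bound}
Algorithm \ref{alg} keeps the set $\F_t$ of constraints consistent with the past predictions. It runs
the online learning oracle on the set $O_t$ of possibly safe actions. An arbitrary mapping $\mathbf M$
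then moves the recommendation to the set $P_t$ of certainly safe actions.

\begin{algorithm}[h]
\caption{The algorithm of Sridharan and Yoo \cite{SY}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and set $\F_t=\{f\in\F_0:\sum_{s<t}(f(u_s)-\hat z_s)^2\le\beta\}$.
\STATE Set $O_t=\{a:\inf_{f\in\F_t}f(a,x_t)\le0\}$ and $P_t=\{a:\sup_{f\in\F_t}f(a,x_t)\le0\}$.
\STATE Obtain $\tilde p_t\in\Omega(O_t)$ from the online learning oracle.
\STATE Play $a_t\sim p_t:=\mathbf M(\tilde p_t;P_t,\F_t,x_t)\in\Omega(P_t)$.
\STATE Obtain the prediction $\hat z_t$ at $u_t$, and pass $z_t$ and $y_t$ to the oracles.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{width} of an action is $\Delta_t(a)=\Delta_{\F_t}(a,x_t)$, where
$\Delta_{\F_t}(u)=\sup_{f,f'\in\F_t}(f(u)-f'(u))\le2r$. The set $\F_t$ can be empty only if the
regression oracle fails. In that case we put $O_t=P_t=\A_0$ and take all widths to be zero. Define
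\begin{align*}
V_t(\kappa)&=\sup_{y\in\mathcal Y}\big\{\E_{a\sim p_t}\ell(a,x_t,y)-\E_{a\sim\tilde p_t}\ell(a,x_t,y)\big\}
-\kappa\,\E_{a\sim p_t}\Delta_t(a),\\
B(c)&=\inf_{\alpha>0}\Big\{\alpha T+\frac{c\,\El(\alpha)}{\alpha}\Big\}.
\end{align*}
Let $\kappa^*$ be the worst-case ratio of extra loss to width. That is, $\kappa^*$ is the least
$\kappa\ge0$ such that
\[
\E_{a\sim p}\ell(a,x,y)-\E_{a\sim\tilde p}\ell(a,x,y)\le\kappa\,\E_{a\sim p}\Delta_{\F_t}(a,x),
\qquad p=\mathbf M(\tilde p;P_t,\F_t,x),
\]
for all $t,x,y$ and all $\tilde p\in\Omega(O_t)$.\footnote{In \cite{SY} the range of $\tilde p$ is
printed as the distributions on $P_t$. We read this as a misprint, since the proof there substitutes
$\tilde p_t\in\Omega(O_t)$. On the literal reading, a mapping that fixes the distributions on $P_t$
would have $\kappa^*=0$ however poor the actions in $P_t$ are.}

\begin{theorem}\label{thm:main}
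Let $\delta\in(0,1)$ and $c\ge8\beta+2r^2\log(2e/\delta)$. Under Assumptions \ref{as:or} and
\ref{as:ol}, with probability at least $1-3\delta$, every action of Algorithm \ref{alg} is safe and
\begin{equation}\label{eq:main}
\Regret_T\le\inf_{\kappa\ge0}\Big\{\sum_{t=1}^TV_t(\kappa)+\kappa B(c)\Big\}
+\RegOL(T,\delta)+\sqrt{T\log(1/\delta)}.
\end{equation}
If $\kappa^*$ is finite, then $V_t(\kappa^*)\le0$ for all $t$, and on the same event
\begin{equation}\label{eq:star}
\Regret_T\le\kappa^*B(c)+\RegOL(T,\delta)+\sqrt{T\log(1/\delta)}.
\end{equation}
\end{theorem}

\begin{remark}
The choice $c=20\beta$ gives both assertions of \cite[Theorem 4.3]{SY}. It is allowed when
\begin{equation}\label{eq:cond}
r^2\log(2e/\delta)\le6\beta .
\end{equation}
The theorem is vacuous for $\delta\ge1/3$. For $\delta<1/3$ we have $\log(2e/\delta)\le3\log(1/\delta)$,
so $\beta\ge\frac12\log(1/\delta)$ suffices.
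\end{remark}

\subsection{Lower Bound}
The proof of \cite[Lemma B.3]{SY} bounds $\sum_t\Delta_t(a_t)$ on every run, and then asserts the same
bound for
\[
W:=\sum_{t=1}^T\E_{a\sim p_t}\Delta_t(a).
\]
This inference controls only the mean of the random variable $W$. The logarithmic term in Theorem
\ref{thm:main} pays for its upper tail. The next result shows that for $\beta\ge1$, condition
\eqref{eq:cond} with $r=1$ is, up to a constant factor, the weakest possible condition on $\beta$ and
$\delta$.

\begin{proposition}\label{prop:lower}
Let $\beta\ge1$ and $\log(1/\delta)\ge113\beta$. There is an instance with noiseless signals,
satisfying Assumptions \ref{as:or} and \ref{as:ol}, on which \eqref{eq:SY} fails with probability
greater than $3\delta$. For suitable $\beta$ and $\delta$, the same is true of \eqref{eq:star} with
$c=20\beta$.
\end{proposition}

\section{Examples}\label{sec:examples}
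When the signals are noisy, no regression oracle can have so small a value of $\beta$, except over a
trivially short horizon. Consider the condition
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(p_{\mathrm{signal}}(v)\,\|\,p_{\mathrm{signal}}(v')\big)\le\tfrac12(v-v')^2
\qquad\text{for all }v,v'\in[-1,1].
\end{equation}
It holds with equality for additive standard Gaussian noise. It also holds for logistic signals,
$\Pr(z=1)=e^v/(1+e^v)$, because the second derivative of $\log(1+e^v)$ is at most $1/4$.

\begin{proposition}\label{prop:noise}
Suppose that \eqref{eq:kl} holds and that the regression oracle predicts $\hat z_t$ before seeing
$z_t$. Then Theorem \ref{thm:main} holds with $c=20\beta$ for every $\delta\in(0,1)$.
\end{proposition}

\section{Discussion and Future Work}
The pigeonhole step uses only that the error budget is additive over rounds. It therefore also applies
when the square is replaced, in both the confidence sets and the eluder dimension, by another power of
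the absolute value. We have not tried to close the gap between the constants $6$ in \eqref{eq:cond}
and $113$ in Proposition \ref{prop:lower}.

\newpage
\appendix
\section{Proofs from Section \ref{sec:main}: Main Results}
\subsection{Proofs of Upper Bounds}\label{app:upper}
For $\alpha>0$ put $U_t=\alpha\,(\Delta_t(a_t)-\alpha)_+$. Since $\alpha(2r-\alpha)\le r^2$, we have
$U_t\in[0,r^2]$.

\begin{lemma}\label{lem:lists}
On every run and for every $\alpha>0$, we have $\sum_tU_t\le(4\beta+r^2)\,\El(\alpha)$.
\end{lemma}
\begin{proof}
Assume $\alpha<2r$, since otherwise every $U_t$ is zero. Fix $\epsilon>\alpha$ and open
$k=\lfloor4\beta/\epsilon^2\rfloor+1$ empty lists. Go through the rounds with $\Delta_t(a_t)>\epsilon$
in order. For each, choose a difference $g$ of two members of $\F_t$ with $g(u_t)>\epsilon$. The
definition of $\F_t$ and the triangle inequality give
\[
\sum_{s<t}g(u_s)^2\le4\beta<k\epsilon^2 ,
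\]
so some list $L$ has $\sum_{s\in L}g(u_s)^2\le\epsilon^2$. Append $t$ to that list.

Each point is $\epsilon$-independent of the earlier points of its list, so no list is longer than
$\El(\alpha)$. Hence at most $k\,\El(\alpha)$ rounds have $\Delta_t(a_t)>\epsilon$, and
\[
\sum_tU_t=\alpha\int_\alpha^{2r}\#\{t:\Delta_t(a_t)>\epsilon\}\,d\epsilon
\le\alpha\,\El(\alpha)\int_\alpha^{2r}\Big(\frac{4\beta}{\epsilon^2}+1\Big)d\epsilon
\le(4\beta+r^2)\,\El(\alpha).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:W}
If $c\ge8\beta+2r^2\log(2e/\delta)$, then $W\le B(c)$ with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Fix $\alpha>0$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\E_te^{-U_t/r^2}\le e^{-\E_tU_t/(2r^2)}$.
By the tower rule, $\exp\big(r^{-2}\sum_t(\frac12\E_tU_t-U_t)\big)$ has mean at most $1$. Markov's
inequality and Lemma \ref{lem:lists} now show that, with probability at least $1-\delta/2$,
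\[
\sum_t\E_tU_t\le2\sum_tU_t+2r^2\log(2/\delta)\le(8\beta+2r^2)\,\El(\alpha)+2r^2\log(2/\delta).
\]
If $\El(\alpha)\ge1$ the right side is at most $c\,\El(\alpha)$, and if $\El(\alpha)=0$ the left side
is zero. As $\Delta_t(a_t)\le\alpha+U_t/\alpha$, we obtain
\[
\Pr\big(W>\alpha T+c\,\El(\alpha)/\alpha\big)\le\delta/2 .
\]
These thresholds are not random. Along a sequence of them that decreases to $B(c)$, the events
increase to $\{W>B(c)\}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $\delta<1/3$. The Azuma--Hoeffding inequality \cite[Lemma A.7]{CBL} says that a sum of
$T$ adapted $[0,1]$-valued variables exceeds the sum of their conditional means by more than $s$ with
probability at most $e^{-2s^2/T}$. So, except with probability $\delta^2\le\delta/2$,
\[
\sum_t\ell(a_t,x_t,y_t)\le\sum_t\E_{a\sim p_t}\ell(a,x_t,y_t)+\sqrt{T\log(1/\delta)} .
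\]
With probability at least $1-3\delta$, this inequality, the bound $W\le B(c)$ and both oracle
guarantees hold together. On that event $f^\star\in\F_t$ for all $t$, and therefore
\[
P_t\subseteq\{a:f^\star(a,x_t)\le0\}\subseteq O_t .
\]
The first inclusion shows that $a_t$ is safe. The second shows that every action that is safe in all
rounds is a comparator in Assumption \ref{as:ol}. Thus, for all $\kappa\ge0$ at once,
\begin{align*}
\Regret_T-\RegOL(T,\delta)-\sqrt{T\log(1/\delta)}
&\le\sum_t\big(\E_{a\sim p_t}\ell(a,x_t,y_t)-\E_{a\sim\tilde p_t}\ell(a,x_t,y_t)\big)\\
&\le\sum_tV_t(\kappa)+\kappa W\ \le\ \sum_tV_t(\kappa)+\kappa B(c).
\end{align*}
This is \eqref{eq:main}. Taking $x=x_t$ and $\tilde p=\tilde p_t$ in the definition of $\kappa^*$ gives
$V_t(\kappa^*)\le0$, and \eqref{eq:star} follows.
\end{proof}

\subsection{Proofs of Lower Bounds}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
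Let $\A=\A_0=\{0,1\}$, $\mathcal X=\{1,\dots,T\}$, $x_t=t$ and $\ell(a,x,y)=1-a$. Let
$\F=\{0,h,f_1,\dots,f_T\}$, where
\[
h(a,x)=-a,\qquad f_j(a,x)=-\tfrac12\mathbf 1\{a=0,\ x=j\}.
\]
The signals are $z_t=f^\star(u_t)$. The regression oracle predicts $0$ until it sees a nonzero signal.
That signal identifies $f^\star$, and from then on the oracle predicts exactly. Its total error is at
most $1\le\beta$. The learning oracle recommends action $1$ whenever it is offered, so $\RegOL=0$. The
mapping returns the uniform distribution while $h\in\F_t$, and its input otherwise.

Take $f^\star=0$. With probability $2^{-T}$ the learner plays $0$ in every round. On this event
$\F_t=\F$, $\Delta_t(0)=\frac12$ and $\Delta_t(1)=1$ for all $t$, so $W=3T/4$.

For $\epsilon>\frac12$, only a point $(1,x)$ can be $\epsilon$-independent of a sequence, and only if
$\epsilon<1$. The witnessing difference equals $1$ at all such points, so no second one can follow.
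Hence $\El(\frac12)=1$ and $B(20\beta)\le T/2+40\beta$. Choose $T=\lfloor160\beta\rfloor+1\le161\beta$.
On the event above, $W>B(20\beta)$, and so
\[
\sum_tV_t(\kappa)+\kappa B(20\beta)=\frac T2-\kappa\big(W-B(20\beta)\big)\longrightarrow-\infty
\qquad(\kappa\to\infty).
\]
Thus \eqref{eq:SY} fails with probability at least $2^{-161\beta}>3e^{-113\beta}\ge3\delta$.

For the second claim, delete $f_1,\dots,f_T$ and take $\beta=1$, $T=10^4$ and $\delta=2^{-T}/4$. Now
$\El(\alpha)\le1$ for all $\alpha>0$, so $B(20)\le2\sqrt{20T}<895$. Also $\kappa^*=1$ and
$\sqrt{T\log(1/\delta)}<8327$. The right side of \eqref{eq:star} is therefore below $9222$, whereas
the regret equals $10^4$ with probability $2^{-T}=4\delta$.
\end{proof}

\section{Proofs from Section \ref{sec:examples}: Examples}
\begin{proof}[Proof of Proposition \ref{prop:noise}]
Assume $\delta<1/3$, and let $r_0=\frac12\sup_{f,f'\in\F_0}\|f-f'\|_\infty\le1$.

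Suppose first that $Tr_0^2\le\beta$. Since $\alpha(\Delta_t(a)-\alpha)_+\le r_0^2$, we have
$W\le\alpha T+\beta/\alpha$ for every $\alpha>0$. If $\El(\alpha)=0$ we even have $W\le\alpha T$. So
$W\le B(20\beta)$ on every run, and the proof of Theorem \ref{thm:main} uses $c$ only through this
inequality.

Now suppose that $Tr_0^2>\beta$. We verify \eqref{eq:cond} with $r=r_0$. Take any $f,f'\in\F_0$ and
any point $u$ such that $s=\frac12|f(u)-f'(u)|$ satisfies $Ts^2>\beta$. Put
$n=\lfloor\beta/s^2\rfloor+1\le T$, and present $u$ to the regression oracle in every round. Let $Q$
and $Q'$ be the laws of $(\hat z_1,\dots,\hat z_n)$ when $f^\star=f$ and when $f^\star=f'$. These
predictions depend on only $n-1$ signals, so \eqref{eq:kl} gives
\[
\mathrm{KL}(Q\|Q')\le2(n-1)s^2\le2\beta .
\]
The sums $S=\sum_{t\le n}(\hat z_t-f(u))^2$ and $S'=\sum_{t\le n}(\hat z_t-f'(u))^2$ satisfy
$S+S'\ge2ns^2>2\beta$. Hence $S\le\beta$ forces $S'>\beta$, and Assumption \ref{as:or} yields
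\[
Q(S>\beta)+Q'(S\le\beta)\le2\delta .
\]
If $n=1$, then $Q=Q'$ and the left side equals $1$, which is impossible. So $s^2\le\beta$, and letting
$s$ tend to $r_0$ gives $r_0^2\le\beta$.

The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} states that
$Q(A)+Q'(A^c)\ge\frac12e^{-\mathrm{KL}(Q\|Q')}$ for every event $A$. Here it gives
$\log(1/\delta)\le2\beta+\log4$. Using $r_0^2\le\min\{1,\beta\}$, we conclude that
\[
r_0^2\log(2e/\delta)\le r_0^2\big(2\beta+\log(8e)\big)\le\big(2+\log(8e)\big)\beta\le6\beta.\qedhere
\]
\end{proof}

\end{document}
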